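\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H_N}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\begin{center}
{\large\bf Unregularized least squares polynomial regression on convex bodies\\ with a minimal number of independent samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.5cm

\noindent{\bf Abstract}--- We study least squares regression by a polynomial space of dimension $D$ on an arbitrary convex body of $\mathbb R^d$, $d\geq 2$. For independent sampling points, the usual theory requires at least of order $D\log D$ samples, together with a truncation or a conditioning step. We prove that both requirements can be dropped. For any $\delta>0$ and all large degrees, $(1+\delta)D$ independent points from the Christoffel distribution make the plain weighted least squares estimator quasi-optimal in expectation, for every square integrable regression function. The constants do not depend on the body, and its boundary need not be smooth. The result covers the uniform measure, as well as the tensor product Jacobi spaces on the cube. More generally, the condition $n\gtrsim\Lambda\log D$ of Cohen, Davenport and Leviatan is replaced by $n\geq(1+\delta)\Lambda$. This holds although the condition number of the Gram matrix may tend to infinity, and it is false for $d=1$. As a deterministic consequence, every convex body has polynomial norming sets with $(1+\delta)D$ points and a bounded norming constant.

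\section{Introduction}

Let $d\geq2$, let $K\subset\mathbb R^d$ be a convex body and let $\mu$ be a probability measure on $K$. We work with the regression model
\begin{equation}\label{model}
Y_i=f(X_i)+\varepsilon_i,\qquad 1\leq i\leq n.
\end{equation}
Here, $f\in L^2(\mu)$ and the $X_i$ are i.i.d.\ with law $\nu=w^{-1}\mu$, for a positive weight $w$. The noises $\varepsilon_i$ are i.i.d., independent of the $X_i$, centered and of variance $\sigma^2$.

To treat total degree and tensor product spaces together, we fix a factorization $K=K_1\times\cdots\times K_l$ into convex bodies. We let $\deg P$ be the largest of the total degrees of a polynomial $P$ in the $l$ groups of variables. Thus $l=1$ gives the total degree on any convex body, and $l=d$ gives the tensor product degree on a box. Let $\HH$ be the space of real polynomials with $\deg p\leq N$, and let $D\asymp N^d$ be its dimension. We write $\|\cdot\|$ for the norm of $L^2(\mu)$, $\|\cdot\|_K$ for the uniform norm, $\pi_N$ for the orthogonal projection on $\HH$, and $\Phi=(\Phi_1,\ldots,\Phi_D)^T$ for an orthonormal basis of $\HH$. The estimator and its Gram matrix are
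\begin{equation}\label{estimator}
\widehat f_N=\arg\min_{p\in\HH}\sum_{i=1}^n w(X_i)\big(Y_i-p(X_i)\big)^2,\qquad
G=\frac1n\sum_{i=1}^n w(X_i)\Phi(X_i)\Phi(X_i)^T.
\end{equation}
We also set
\begin{equation}\label{Lambda}
k(x)=|\Phi(x)|^2=\sup_{p\in\HH}\frac{p(x)^2}{\|p\|^2},\qquad \Lambda=\sup_K\, wk\ \geq\ \int wk\,d\nu=D.
\end{equation}
Two cases are of special interest. Ordinary least squares corresponds to $w=1$. Christoffel sampling \cite{HD,CM} corresponds to $w=D/k$, for which $\Lambda=D$.

Our starting point is the work of BenSaber, Dabo-Niang and Karoui \cite{BDK}, where $\mu$ is a product Beta law on $[0,1]^d$ with parameters $(\alpha+1,\alpha+1)$ and $w=1$. Their aim is an estimator that needs no regularization. They show that $G$ is well conditioned with high probability if $n\gtrsim N^{(2\alpha+2)d}\log N$. However, their risk bound concerns a truncation of $\widehat f_N$ at a known bound for $|f|$. The general theory of \cite{CDL,CM} has the same two features. It assumes at least $n\gtrsim\Lambda\log D$, and it modifies the estimator to remove the effect of the draws where $G$ is nearly singular.

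The logarithm has since been removed by giving up independence. Chen and Price \cite{CP} and Dolbeault and Cohen \cite{DC} reach $n=O(D)$ by sparsification. Chkifa and Dolbeault \cite{CD} reach $n=(1+\delta)D$ in every space, with explicit constants, by letting the law of each point depend on the previous ones. For univariate polynomials, pivotal sampling gives $n=O(D)$ \cite{SCMW}. We refer to \cite{KU} for a survey. For independent points, there are log-free bounds for truncated estimators \cite{MVZ}, but they contain a term $\|f\|_\infty^2D/n$ even for noiseless data. Mourtada \cite{Mourtada} bounds the risk of plain least squares under a small-ball condition, whose constants deteriorate with the degree in the case of polynomials.

We show that neither the logarithm nor a modification of the estimator is needed for independent points. Let $\mu$ belong to the class of $b$-regular measures defined in section 2. This class contains the uniform measure on every convex body and the product Beta laws. Let $w\geq N^{-b}$, which holds in the two cases above. Our first main result is that, for all large $N$, the condition
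\begin{equation}\label{cond}
n\geq(1+\delta)\Lambda
\end{equation}
implies $\E\tr G^{-1}\leq CD$. Our second main result is that, under the same condition and for every $f\in L^2(\mu)$,
\begin{equation}\label{risk0}
\E\|f-\widehat f_N\|^2\leq\Big(1+C\frac{\Lambda}{n}\Big)\|f-\pi_Nf\|^2+C\sigma^2\|w\|_\infty\frac Dn .
\end{equation}
The constant $C$ depends only on $d,b,\delta$. For Christoffel sampling, \eqref{cond} reads $n\geq(1+\delta)D$. This is optimal to first order, since fewer than $D$ values do not determine an element of $\HH$. In this regime $\lambda_{\min}(G)\to0$ in probability, so \eqref{risk0} cannot be derived from a bound on the condition number.

Our third result is deterministic. Kro\'o \cite{Kroo} conjectured, and Dai and Prymak \cite{DP} proved, that every convex body contains sets $Z_N$ of $O(N^d)$ points such that $\|p\|_K\leq C\max_{Z_N}|p|$ on $\HH$. We show that $(1+\delta)D$ points suffice.

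The idea of the proof is as follows. In a region which is $R$ wavelengths wide, the samples outnumber the local degrees of freedom by a fixed proportion. This forces a polynomial that is small at the samples to be exponentially small in $R$ on a fixed fraction of the region. By a logarithmic integral estimate, this cannot happen at many scales around a point where the polynomial is large. We thus obtain a local sampling inequality with constant $e^{CR}$, which fails with probability $e^{-cR^d}$. When $d\geq2$, the second exponential dominates the first.

Section 2 collects the preliminaries, and section 3 proves the local sampling inequality. Section 4 contains the stability and risk theorems. Section 5 gives examples, the result on norming sets and two counterexamples. Section 6 closes the paper.

\section{Mathematical preliminaries}

Throughout, $0<\delta\leq1$, $b\geq1$ is an integer, and $0<\beta\leq\frac12$ is a parameter that will be fixed in terms of $d$ and $\delta$. The positive constants $c,C,R_0,N_0$ depend only on $d,b,\delta,\beta$ and may change from line to line, while $C_d$ depends only on $d$. We assume that $N\geq N_0$.

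Let $\mathcal L$ be the compact set of affine functions $\ell$ with $\ell(K)=[0,1]$, and let $\ell'$ denote the linear part of $\ell$. Every affine function that is non-negative on $K$ is a non-negative combination of $1$ and some $\ell\in\mathcal L$. It is classical that the centroid $o$ of $K$ satisfies $\ell(o)\geq1/(d+1)$. Following \cite{Dubiner,DP}, we use the metric
$$\rho(x,y)=\max_{\ell\in\mathcal L}\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big|\leq1 .$$
We put
$$B(x,R)=\{y\in K:N\rho(x,y)\leq R\},\quad \Delta(x,y)=1+N\rho(x,y),\quad h(x)=N\min_{\ell\in\mathcal L}\sqrt{\ell(x)} .$$
We call $h(x)$ the depth of $x$. A probability measure $\mu=m\,dx$ on $K$ is called {\it $b$-regular} if:
\begin{itemize}
\item[(A1)] $m(x)\leq t^bm(y)$ for interior points with $t^{-1}\leq\ell(x)/\ell(y)\leq t$ for all $\ell\in\mathcal L$;
\item[(A2)] doubling the radius of a $\rho$-ball multiplies its measure by at most $2^b$;
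\item[(A3)] $\mu(E)\leq b\,(|E|/|K|)^{1/b}$ for every Borel set $E\subset K$.
\end{itemize}
From now on, $\mu$ is $b$-regular. We shall use the following two known results.\\

\noindent{\bf Remez inequality} \cite{BG}{\bf :} If $E\subset K$ has positive volume and $P$ has total degree at most $M$, then $\|P\|_K\leq(4d|K|/|E|)^M\sup_E|P|$.\\

\noindent{\bf Mecke formula} \cite{LP}{\bf :} If $\Pi$ is a Poisson process with diffuse intensity $\varsigma$ and $g\geq0$, then $\E\sum_{x\in\Pi}g(x,\Pi)=\int\E\, g(x,\Pi\cup\{x\})\,d\varsigma(x)$.\\

The first lemma is a local form of the classical logarithmic integral bound, see \cite{Koosis}.

\begin{lemma}\label{log}
Let $0<r\leq T$ and let $g$ be entire, with $|g(\zeta)|\leq e^{A|\mathrm{Im}\,\zeta|}$ for $|\zeta|\leq2T$ and $|g(0)|\geq e^{-r}$. Then, for an absolute constant $C_0$,
$$\int_r^T\frac{-\log|g(t)|}{t^2}\,dt\leq C_0(1+A).$$
\end{lemma}

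\begin{proof}
The function $V=A|\mathrm{Im}\,\zeta|-\log|g|$ is non-negative, and its mean over $|\zeta|=r$ is at most $(1+A)r$. Hence $V(\zeta_0)\leq4(1+A)r$ at some $\zeta_0$ with $|\zeta_0|=r$ and $\mathrm{Im}\,\zeta_0\geq r/\sqrt2$. Moreover, $V$ is superharmonic in the upper half of the disc of radius $2T$. On $[r,T]$, the harmonic measure of this half disc at $\zeta_0$ has density
$$\frac{\mathrm{Im}\,\zeta_0}{\pi}\,\frac{(4T^2-t^2)(4T^2-r^2)}{|t-\zeta_0|^2\,|4T^2-t\zeta_0|^2}\geq\frac{r}{50\,t^2},$$
and the result follows.
\end{proof}

Next, we define a norm $F_x$ at each interior point $x$. If $l=1$, let
$$F_x(v)=\sup\Big(\sum_j\frac{(q_j'v)^2}{q_j(x)}\Big)^{1/2},$$
where the supremum runs over the families of at most $d+2$ non-zero affine functions with $q_j\geq0$ on $K$ and $\sum_jq_j=1$. In general, $F_x$ is the sum of these norms over the factors of $K$. The next proof uses the method of inscribed ellipses, due to Sarantopoulos. Its relation to the Baran metric is studied in \cite{BLMR}, and a related reduction to simplices is due to Ma'u.

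\begin{lemma}\label{growth}
Let $x$ be an interior point, $v\in\mathbb R^d$ and $P$ a complex polynomial. Then
\begin{equation}\label{F}
\max_{\ell\in\mathcal L}\frac{|\ell'v|}{\sqrt{\ell(x)}}\leq F_x(v)\leq C_d\max_{\ell\in\mathcal L}\frac{|\ell'v|}{\sqrt{\ell(x)}},
\end{equation}
\begin{equation}\label{BW}
|P(x+iv)|\leq\|P\|_K\Big(\frac{2+F_x(v)}{2-F_x(v)}\Big)^{\deg P}\qquad\mbox{if }F_x(v)<2 .
\end{equation}
Moreover, for $y,z\in K$,
\begin{equation}\label{Lip}
|\partial_vP(x)|\leq(\deg P)F_x(v)\|P\|_K,\qquad|P(y)-P(z)|\leq C_d(\deg P)\rho(y,z)\|P\|_K .
\end{equation}
\end{lemma}

\begin{proof}
Let first $l=1$. The family $(\ell,1-\ell)$ gives the lower bound in \eqref{F}. For the upper bound, write $q_j=c_j\ell_j+c_j'$ with $c_j,c_j'\geq0$. Evaluation at $o$ gives $\sum c_j\leq d+1$, which suffices.

Let $F_x(e)=1$. We claim that some $z\in K$ satisfies $\ell(z)\geq(\ell'e)^2/\ell(x)$ for all $\ell\in\mathcal L$. Otherwise, by Helly's theorem, $d+1$ of these conditions are incompatible on $K$. The minimax theorem then gives $c_j\geq0$ with
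$$1=\max_K\sum_{j=1}^{d+1}c_j\ell_j<\sum_{j=1}^{d+1}c_j\frac{(\ell_j'e)^2}{\ell_j(x)} .$$
The family formed by the $c_j\ell_j$ and $1-\sum c_j\ell_j$ shows that $F_x(e)>1$, a contradiction.

By the claim, every $\ell\in\mathcal L$ is non-negative on the ellipse
$$\gamma(\theta)=x\cos^2(\theta/2)+e\sin\theta+z\sin^2(\theta/2),$$
so this ellipse lies in $K$. Bernstein's inequality for $P\circ\gamma$ at $\theta=0$ gives the first part of \eqref{Lip}. For $t>0$, the ellipse $z+(\gamma(\theta)-z)/\cosh^2(t/2)$ also lies in $K$, and its value at $\theta=it$ is $x+2ie\tanh(t/2)$. Along it, $P$ is a trigonometric polynomial of degree at most $\deg P$. Its modulus at $it$ is therefore at most $e^{t\deg P}\|P\|_K$, which is \eqref{BW}.

For $l>1$, apply these bounds one factor at a time. For \eqref{F}, note that each $\ell\in\mathcal L$ is a convex combination of such functions on the factors. For \eqref{BW}, note that $\log\frac{2+t}{2-t}$ is superadditive.

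Finally, let $y,z$ be interior and $x_t=(1-t)y+tz$. We have $\ell(x_t)\geq\min(t,1-t)(\ell(y)+\ell(z))$. By \eqref{F}, $F_{x_t}(z-y)\leq C_d\,\rho(y,z)\min(t,1-t)^{-1/2}$. Integration in $t$ and continuity give the second part of \eqref{Lip}.
\end{proof}

Let $a=b+1$, and define the Peetre type maximal function
$$p^*(x)=\max_{y\in K}|p(y)|\,\Delta(x,y)^{-a}.$$
Since $\Delta$ is submultiplicative, $p^*(y)\leq\Delta(x,y)^ap^*(x)$. In particular,
\begin{equation}\label{peak}
p^*(y)=|p(y)|\quad\mbox{if the maximum defining $p^*(x)$ is attained at $y$.}
\end{equation}
Fast decreasing polynomials on convex bodies were constructed in \cite{DP}. We only need the following simple version.

\begin{lemma}\label{needle}
For each $x\in K$, there is a real polynomial $\psi_x$ with $\deg\psi_x\leq\beta N/2$ and
$$\psi_x(x)=1,\qquad|\psi_x(y)|\leq C\Delta(x,y)^{-a}\ \mbox{ on }K,\qquad\|\psi_x\|_K\leq1+C/h(x).$$
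Moreover, for $p\in\HH$,
\begin{equation}\label{osc}
|p(y)-p(x)|\leq CN\rho(x,y)\,p^*(x),\qquad y\in B(x,1),
\end{equation}
\begin{equation}\label{max}
\|p^*\|\leq C\|p\|,\qquad p^*(x)^2\leq Ck(x)\|p\|^2,\qquad c\leq k(x)\,\mu(B(x,1))\leq C.
\end{equation}
\end{lemma}

\begin{proof}
Consider the linear forms $\widetilde\ell=N^2\ell'/(1+N\sqrt{\ell(x)})$, and choose $\ell_1,\ldots,\ell_d\in\mathcal L$ maximizing $|\det(\widetilde\ell_1,\ldots,\widetilde\ell_d)|$. By Cramer's rule, $|\widetilde\ell|\leq\sum_j|\widetilde\ell_j|$ for all $\ell$. With $t_\ell=N|\sqrt{\ell(y)}-\sqrt{\ell(x)}|$, we have
$$(t_\ell-1)/2\leq|\widetilde\ell(y-x)|\leq(1+t_\ell)^2 .$$
Write $\ell_j(y)=\sin^2(\theta_j/2)$ and $\ell_j(x)=\sin^2(\vartheta_j/2)$, with angles in $[0,\pi]$. It follows that $\Delta(x,y)\leq C\max_j(1+N|\theta_j-\vartheta_j|)^2$. Let $M=\lfloor\beta N/(2ad)\rfloor$ and
$$J(\theta)=\Big(\frac{\sin(M\theta/2)}{M\sin(\theta/2)}\Big)^{2a},\qquad
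\psi_x(y)=\prod_{j=1}^d\frac{J(\theta_j-\vartheta_j)+J(\theta_j+\vartheta_j)}{1+J(2\vartheta_j)} .$$
The $j$-th factor is a polynomial in $\ell_j(y)$ of degree at most $aM$. The distance from $\theta_j+\vartheta_j$ to $2\pi\mathbb Z$ is at least $\max(|\theta_j-\vartheta_j|,\,2h(x)/N)$. This gives the stated properties of $\psi_x$.

Since $\|p\psi_x\|_K\leq Cp^*(x)$, we get \eqref{osc} by applying \eqref{Lip} to $p\psi_x$ and to $\psi_x$. By \eqref{peak} and \eqref{osc}, if $p^*(x)$ is attained at $y$, then $|p|\geq|p(y)|/2$ on $B(y,c)$. With (A2), this yields
$$p^*(x)^2\leq C\int\frac{p(z)^2\,\Delta(x,z)^{-2a}}{\mu(B(z,1))}\,d\mu(z)\leq\frac{C\|p\|^2}{\mu(B(x,1))} .$$
Also by (A2), $\int\Delta(x,z)^{-2a}d\mu(x)\leq C\mu(B(z,1))$. Integrating in $x$ gives $\|p^*\|\leq C\|p\|$, and testing \eqref{Lambda} with $\psi_x$ gives $k(x)\mu(B(x,1))\geq c$. The other bounds in \eqref{max} follow from the last display.
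\end{proof}

From (A2) and \eqref{max}, we record that for $R\geq1$,
\begin{equation}\label{doub}
k(y)\leq C\Delta(x,y)^bk(x),\quad\int_{B(x,R)}k\,d\mu\leq CR^{2b},\quad\int_{K\setminus B(x,R)}\psi_x^2\,d\mu\leq\frac{C}{R\,k(x)} .
\end{equation}

\section{A local sampling inequality}

Let $\mathcal P$ be the set of real polynomials with $\deg P\leq(1+\beta)N$ and $\|P\|_K\leq1$. For an interior point $x$, let $S_x$ be the symmetric convex body with support function $NF_x$. It plays the role of a local spectrum.

By John's theorem, there are affine coordinates $u$, centered at $x$, in which $|u|\leq NF_x(u)\leq\sqrt d\,|u|$. We call them adapted to $x$. In these coordinates, \eqref{F} shows that every affine $q\geq0$ on $K$ satisfies
\begin{equation}\label{slow}
|q(u)-q(0)|\leq\sqrt d\,|u|\,q(0)/h,\qquad h=h(x)\leq N.
\end{equation}
Hence there is $\theta=\theta(d,\beta)>0$ such that the ball $|u|\leq\theta h$ is interior to $K$ and, on this ball,
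\begin{equation}\label{flat}
h(u)\geq h/2,\qquad(1-\beta)F_x\leq F_u\leq(1+\beta)F_x,\qquad c|u|\leq N\rho(0,u)\leq C|u|.
\end{equation}
By \eqref{BW} and \eqref{slow}, we may take $\theta$ so small that also
\begin{equation}\label{type}
|P(u+iv)|\leq e^{(1+2\beta)NF_x(v)},\qquad P\in\mathcal P,\quad|u|,|v|\leq\theta h .
\end{equation}
As $\rho(0,tu)$ increases with $t$, we have $N\rho(0,u)\geq c\min(|u|,h)$ on all of $K$.

The next lemma says that the Christoffel measure $k\mu$ has at least the Nyquist density of $S_x$, up to a small loss. Two-sided asymptotics on compact subsets of the interior are proved by Huang \cite{Huang}, from whom we borrow the idea of multiplying polynomial plane waves. Here we need a bound that is uniform in $K$ and valid up to a boundary layer of bounded depth.

\begin{lemma}\label{chris}
There is $h_0=h_0(d,b,\beta)$ such that $h(x)\geq h_0$ implies
$$k(x)\,m(x)\geq(1-\beta)^{d+1}\,|S_x|/(2\pi)^d .$$
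\end{lemma}

\begin{proof}
The statement does not depend on the choice of affine coordinates, so we use adapted ones. Fix $T\geq1$. Below, $o(1)$ denotes a quantity that tends to $0$ as $h\to\infty$, uniformly for $|u|\leq T$, at a rate depending only on $d,b,\beta,T$.

Suppose first that $l=1$. Take a family $(q_j)$ as in the definition of $F_x$, and consider the unit vector $\omega(u)=(\sqrt{q_j(u)})_j$. For $e\perp\omega(0)$ with $|e|\leq1$, define $\xi$ by
\begin{equation}\label{xi}
\xi\cdot u=N\sum_je_j\,q_j'u/\sqrt{q_j(0)} .
\end{equation}
The linear form $Z(\omega)=(\omega(0)+ie)\cdot\omega$ has modulus at most $1$ on the real unit sphere. By \eqref{slow} and the definition of $F_x$,
$$Z(\omega(u))=1-\tfrac12|\omega(u)-\omega(0)|^2+ie\cdot(\omega(u)-\omega(0))=1+\frac{i\,\xi\cdot u+o(1)}{2N}.$$
Thus $Z(\omega(u))^{\lfloor2tN\rfloor}=e^{it\xi\cdot u}+o(1)$ for $0\leq t\leq1$.

We now remove the square roots. Let $z_j(u)=(q_j(u)/\|q_j\|_K)^{1/2}$, so that $z_j(0)\geq h/N$. Let $M_j$ be the largest odd integer with $M_j\arcsin z_j(0)\leq\pi/2$. This product is at least $\pi/6$, and $M_j\leq2N/h$. The polynomial
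$$\chi_j(z)=\frac12\Big(1+\frac{\sin(M_j\arcsin z)}{\sin(M_j\arcsin z_j(0))}\Big)$$
is bounded by $3/2$ on $[-1,1]$. By \eqref{slow}, $\chi_j(z_j(u))=1+o(1)$ and $\chi_j(-z_j(u))=o(1)$. Consider the following sum over all choices of signs $\varsigma_j=\pm1$:
$$\sum_{\varsigma}Z\big((\varsigma_j\omega_j(u))_j\big)^{\lfloor2tN\rfloor}\prod_j\chi_j(\varsigma_jz_j(u)).$$
It is even in each $\omega_j$, so it is a polynomial in $u$ of degree at most $tN+C_dN/h$. It is bounded by $3^{d+2}$ on $K$, and it equals $e^{it\xi\cdot u}+o(1)$.

Since $\sum q_j'=0$, the vector $(q_j'u/\sqrt{q_j(0)})_j$ is orthogonal to $\omega(0)$. Hence the set of all vectors \eqref{xi} has support function $NF_x$. By Carath\'eodory's theorem, each interior point of $S_x$ is a convex combination of $d+1$ of them. Let $S'=(1-\beta)S_x$. By multiplying $d+1$ of the above polynomials, we obtain for every interior point $\xi$ of $S'$ a polynomial equal to $e^{i\xi\cdot u}+o(1)$, bounded by $C_d$ on $K$, and of degree at most $(1-\beta/2)N$ when $h$ is large. If $l>1$, then $S_x$ is the product of the bodies of the factors, and the same statement follows by taking tensor products.

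Averaging over $\xi$ by Riemann sums and taking real parts, we get a real polynomial $P$ with the same bounds and
$$P(u)=g(u)+o(1),\qquad g(u)=\frac1{|S'|}\int_{S'}e^{i\xi\cdot u}d\xi,\qquad\int_{\mathbb R^d}g^2=\frac{(2\pi)^d}{|S'|}.$$
Let $p=P\psi_x\in\HH$, so that $p(0)=1+o(1)$. On $|u|\leq T$, we have $|\psi_x|\leq1+o(1)$, and $m=(1+o(1))m(0)$ by (A1). By \eqref{doub}, the rest of $K$ contributes at most $C/(Tk(x))\leq Cm(0)/T$ to $\|p\|^2$. The last inequality holds because $B(x,1)\subset\{|u|\leq C\}$. Therefore
$$\|p\|^2\leq m(0)\Big(\frac{(2\pi)^d}{|S'|}+\frac CT+o(1)\Big).$$
As $|S'|\leq C_d$, it remains to choose $T$, and then $h_0$, large enough.
\end{proof}

We next count the local degrees of freedom in the manner of Landau \cite{Landau}, with an exponentially small error.

\begin{lemma}\label{dim}
Let $R\geq R_0$ and $\theta h(x)\geq2\sqrt d\,R$. In adapted coordinates, let $Q=[-R,R]^d$. Let $W$ be the space of real trigonometric polynomials with period cell $Q'=(1+2\beta)Q$ and frequencies in $(1+3\beta)S_x$. Then
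$$cR^d\leq\dim W\leq(1+C_d\beta)\,|Q|\,|S_x|/(2\pi)^d .$$
For each $P\in\mathcal P$, there is $g\in W$ of mean square at most $1$ such that $|P-g|\leq e^{-c_1R}$ on $Q$, where $c_1=\beta^2/(8d)$.
\end{lemma}

\begin{proof}
The dimension bounds follow by counting lattice points, since $S_x$ is convex and contains the unit ball. Put $\epsilon=e^{-\beta^2R/2}$. Let $\chi$ be the convolution of the indicator of $(1+\beta)Q$ with the Gaussian density of covariance $R\,I$. Then $0\leq 1-\chi\leq2d\epsilon$ on $Q$, $\chi\leq\epsilon$ on $\partial Q'$, and $|\chi(u+iv)|\leq\chi(u)e^{|v|^2/(2R)}$.

If $\xi\notin(1+3\beta)S_x$, there is a unit vector $v$ with $\xi\cdot v\geq(1+3\beta)NF_x(v)$. By \eqref{type}, at the points $\zeta=u-itv$ with $u\in Q'$ and $0\leq t\leq\beta R$,
$$\big|P(\zeta)\chi(\zeta)e^{-i\xi\cdot\zeta}\big|\leq\chi(u)\,e^{-\beta t+t^2/(2R)} .$$
The right side is at most $\epsilon$ if $t=\beta R$ or if $u\in\partial Q'$. Apply Cauchy's theorem on each chord of $Q'$ parallel to $v$. It shows that the Fourier coefficient of $P\chi$ on $Q'$ at the frequency $\xi$ is at most $C\epsilon$.

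By \eqref{Lip} and \eqref{flat}, the periodic extension of $P\chi$ varies by at most $C|u-u'|+2\epsilon$ between any two points $u,u'$. So it is within $CR(\log M)/M+2\epsilon$ of its Fej\'er mean of order $M=\lceil\epsilon^{-1/(2d)}\rceil$. Let $g$ be obtained from this mean by deleting the frequencies outside $(1+3\beta)S_x$. The deletion changes it by at most $CM^d\epsilon\leq C\sqrt\epsilon$. Since $|P\chi|\leq1$ on $Q'$, the mean square of $g$ is at most $1$.
\end{proof}

The following proposition is the core of this work. It holds at every point of $K$, including the boundary.

\begin{proposition}\label{local}
Let $\beta$ be small enough in terms of $d$ and $\delta$, and let $\Pi$ be a Poisson process with intensity $(1+\delta)k\mu$. For any $x\in K$ and $R_0\leq R\leq N$, the following holds with probability at least $1-e^{-cR^d}$:
\begin{equation}\label{loc}
P\in\mathcal P\ \mbox{ and }\ |P|\leq e^{-R}\mbox{ on }\Pi\cap B(x,R)\quad\Longrightarrow\quad|P(x)|\leq e^{-cR}.
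\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1: one scale.} Take $x,R,Q,W$ as in Lemma \ref{dim}, and let $H=\dim W$. By Lemma \ref{chris} and \eqref{flat}, $\Pi$ contains a homogeneous Poisson process on $Q$ of intensity $(1+\delta)(1-\beta)^{2d+1}|S_x|/(2\pi)^d$. We fix $\beta$ so that its mean number of points is at least $(1+3\delta/4)H$. Outside an event of probability $e^{-cR^d}$, it contains $M=\lceil(1+\delta/2)H\rceil$ independent uniform points $U_1,\ldots,U_M$ of $Q$.

Let $\phi$ be the real trigonometric basis of $W$, orthonormal for the mean square, so that $|\phi|^2=H$. Put $\lambda=e^{-c_1R}$ and
$$A_j=\lambda I+\sum_{i\leq j}\phi(U_i)\phi(U_i)^T,\qquad E_j=\big\{u\in Q:\ \phi(u)^TA_j^{-1}\phi(u)\leq\lambda^{-1+\delta/8}\big\}.$$
The sets $E_j$ increase with $j$. We use the determinant identity familiar from sequential regression \cite{LW}:
$$\prod_{j=1}^M\big(1+\phi(U_j)^TA_{j-1}^{-1}\phi(U_j)\big)=\det(A_M/\lambda)\leq(1+M/\lambda)^H .$$
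Since $M\leq CR^d$, at most $(1+\delta/4)H$ indices satisfy $U_j\notin E_{j-1}$, when $R_0$ is large. So at least $\delta H/4$ indices satisfy $U_j\in E_{j-1}$. The set $E_{j-1}$ is determined by $U_1,\ldots,U_{j-1}$. A union bound over the sets of indices gives
$$\PP\big(|E_M|<c_2|Q|\big)\leq2^Mc_2^{\delta H/4}\leq e^{-H}$$
for a small constant $c_2$.

Suppose now that $P\in\mathcal P$ and $|P|\leq e^{-R}$ on $\Pi\cap Q$. The function $g$ of Lemma \ref{dim} satisfies $|g(U_j)|\leq2\lambda$. By the Cauchy--Schwarz inequality, on $E_M$ we have
$$g^2\leq\lambda^{-1+\delta/8}(\lambda+4M\lambda^2)\leq2\lambda^{\delta/8}.$$
Hence, with probability at least $1-e^{-cR^d}$, all such $P$ satisfy $|P|\leq e^{-c_3R}$ on a subset of $Q$ of volume at least $c_2|Q|$.

{\it Step 2: deep points.} Apply Step 1 at the scales $R_j=\Gamma^jR$, $1\leq j\leq J$, where the constants $\Gamma,J$ are chosen below. Let $T=2\sqrt d\,R_J$ and assume $\theta h(x)\geq3T$. Let $P\in\mathcal P$ satisfy $|P|\leq e^{-R_J}$ on $\Pi\cap[-R_J,R_J]^d$, and let $|u_0|\leq R$. For a small constant $c_4$, at least half of the set obtained at scale $R_j$ lies in the shell $c_4R_j\leq|u-u_0|\leq2\sqrt d\,R_j$. With $\Gamma=3\sqrt d/c_4$, these shells are disjoint. Since $|P|\leq1$ on $K$, we obtain
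$$\int_{R\leq|u-u_0|\leq T}\frac{-\log|P(u)|}{|u-u_0|^{d+1}}\,du\geq c_5J,$$
where $c_5$ does not depend on $J$.

If $|P(u_0)|\geq e^{-R}$, then by \eqref{type}, Lemma \ref{log} applies to $\zeta\mapsto P(u_0+\zeta e)$ for each unit vector $e$, with $A=2\sqrt d$. In polar coordinates, it bounds the same integral by $C_d$. We fix $J>C_d/c_5$, so that $|P(u_0)|<e^{-R}$.

In view of \eqref{flat}, we have found a constant $\Theta$ with the following property. If $R\geq R_0$ and $h(x)\geq\Theta R$, then with probability at least $1-e^{-cR^d}$, every $P\in\mathcal P$ with $|P|\leq e^{-\Theta R}$ on $\Pi\cap B(x,\Theta R)$ satisfies $|P|\leq e^{-R}$ on $B(x,1)$.

{\it Step 3: arbitrary points.} For $x\in K$, consider the path
$$\gamma(t)=x\cos^2(t/N)+o\sin^2(t/N).$$
The number $\sqrt{\ell(\gamma(t))}$ is the length of the vector $\big(\sqrt{\ell(x)}\cos\frac tN,\sqrt{\ell(o)}\sin\frac tN\big)$. Hence $N\rho(\gamma(t),\gamma(t'))\leq|t-t'|$, and $h(\gamma(t))\geq c_6t$ for $0\leq t\leq N$, where $c_6\leq1$.

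Let $r=R/(2\Theta')$, with $\Theta'$ a large constant. Apply Step 2 at the points $\gamma(t)$, for the integers $t\in[r,R/2]$, at the scales $c_6t/\Theta$. All the balls involved lie in $B(x,R)$. With probability at least $1-e^{-cR^d}$, every $P$ as in \eqref{loc} therefore satisfies $|P(\gamma(t))|\leq e^{-c_7t}$ for all real $t\in[r,R/2]$. Here $c_7$ does not depend on $\Theta'$.

The function $P\circ\gamma$ is entire of exponential type at most $4d$, and it is bounded by $1$ on $\mathbb R$. If $|P(x)|\geq e^{-r}$, Lemma \ref{log} gives $c_7\log\Theta'\leq C_0(1+4d)$. This is false for $\Theta'$ large, which proves \eqref{loc}.
\end{proof}

\section{Stability and risk of the estimator}

In this section, we write
$$\tau=\frac n\Lambda,\qquad\mu_n=\frac1n\sum_iw(X_i)\delta_{X_i},\qquad\|g\|_n^2=\int g^2\,d\mu_n .$$
Since $\nu$ has a density and $n\geq D$, the matrix $G$ is almost surely invertible. Our first theorem shows that $G^{-1}$ is bounded on average, at every point of $K$.

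\begin{theorem}\label{T1}
Let $d\geq2$, $b\geq1$ and $0<\delta\leq1$. There are constants $c,C,R_0,N_0$, depending only on $d,b,\delta$, with the following property. Let $\mu$ be $b$-regular on a convex body $K$, and let $N\geq N_0$, $w\geq N^{-b}$ and $n\geq(1+\delta)\Lambda$. Then
\begin{equation}\label{eig}
\PP\big(\lambda_{\min}(G)<e^{-5R}\big)\leq CDe^{-c\tau R^d},\qquad R_0\leq R\leq N,
\end{equation}
\begin{equation}\label{var}
\E\big[\Phi(x)^TG^{-1}\Phi(x)\big]\leq Ck(x)\quad(x\in K),\qquad\E\tr G^{-1}\leq CD .
\end{equation}
\end{theorem}

\begin{proof}
We first replace the sample by a Poisson process $\Pi$ of intensity $n\nu$, keeping the factor $1/n$ in $\mu_n$. A Poisson variable of mean $n$ is at most $n-1$ with probability at least $1/3$. So if an event is preserved by the removal of points, its probability for a sample of size $n$ or $n-1$ is at most three times its Poisson probability.

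{\it Step 1: good points.} By \eqref{max}, we can fix $\eta\in(0,\frac12]$ with $\eta\|p^*\|^2\leq\frac14\|p\|^2$ on $\HH$. Let $\mathcal N$ be a maximal $r_0$-separated subset of $(K,N\rho)$, where $r_0\leq1$ is a small constant. For $y\in K$, let $\bar y$ be a nearest point of $\mathcal N$. By (A2) and \eqref{max}, $\mathcal N$ has at most $CD$ points, and at most $Ct^b$ of them lie in a ball of radius $t\geq1$.

We say that $x\in\mathcal N$ is $R$-good if
\begin{equation}\label{good}
p(y)^2\leq e^{3R}k(y)\int_{B(x,R)}p^2\,d\mu_n+\eta\,p^*(y)^2,\qquad p\in\HH,\ y\in B(x,r_0).
\end{equation}
This property depends only on the points in $B(x,R)$, and it is preserved when points are added. We claim that
\begin{equation}\label{pgood}
\PP(x\mbox{ is not $R$-good})\leq e^{-c\tau R^d},\qquad R_0\leq R\leq N .
\end{equation}

Let $L=\lfloor\tau/(1+\delta)\rfloor\geq\tau/4$. Independently, give each $X\in\Pi$ at most one label in $\{1,\ldots,L\}$, each label having probability $(1+\delta)w(X)k(X)/n\leq1/L$. This produces independent Poisson processes $\Pi_1,\ldots,\Pi_L$ of intensity $(1+\delta)k\mu$. If $\Pi_j$ satisfies \eqref{loc}, then by applying it to a suitable multiple of $p\psi_x$ we get
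$$|p(x)|\leq Ce^R\max_{\Pi_j\cap B(x,R)}|p|+Ce^{-cR}p^*(x).$$
By \eqref{osc}, for $r_0$ small and $R_0$ large, this implies
$$p(y)^2-\eta\,p^*(y)^2\leq Ce^{2R}\sum_{X\in\Pi_j\cap B(x,R)}p(X)^2,\qquad y\in B(x,r_0).$$
Let $\mathcal E$ be the event that at least half of the $\Pi_j$ satisfy \eqref{loc}. Then $\PP(\mathcal E^c)\leq2^Le^{-cLR^d/2}$. On $\mathcal E$, the last sum may be replaced by twice its average over $j$. Given $\Pi$, this average has expectation $(1+\delta)\int_{B(x,R)}p^2k\,d\mu_n$. By \eqref{doub}, it follows that $x$ is $R$-good whenever $\PP(\mathcal E\,|\,\Pi)\geq\frac12$. This fails with probability at most $2\PP(\mathcal E^c)$, which proves \eqref{pgood}.

Integrating \eqref{good} and using \eqref{doub}, we obtain
\begin{equation}\label{int}
\int_{\{y:\ \bar y\ \mathrm{is}\ R\text{-}\mathrm{good}\}}p^2\,d\mu\leq e^{4R}\|p\|_n^2+\tfrac14\|p\|^2 .
\end{equation}
If all the points of $\mathcal N$ are $R$-good, then $\lambda_{\min}(G)\geq e^{-5R}$. This proves \eqref{eig}, for $n$ points as well as for $n-1$ points.

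{\it Step 2: a pointwise bound.} Let $\mathcal F_R(x)$ be the event that some point of $\mathcal N\cap B(x,e^{3R})$ is not $R$-good. Since $d\geq2$, a union bound gives
\begin{equation}\label{PF}
\PP(\mathcal F_R(x))\leq e^{-c\tau R^d},\qquad R_0\leq R\leq N .
\end{equation}
We take $R_0$ to be an integer. Let $\varrho(x)$ be the largest integer $R\in[R_0,N]$ for which $\mathcal F_R(x)$ occurs, and $\varrho(x)=R_0-1$ if there is none. We claim that
\begin{equation}\label{point}
p^*(x)^2\leq Ce^{3\varrho(x)}k(x)\|p\|_n^2\qquad\mbox{for all }p\in\HH,\quad\mbox{if }\varrho(x)<N.
\end{equation}
Indeed, let $p^*(x)$ be attained at $y$, and let
$$R=\min\Big(N,\max\big(\varrho(x)+1,\lceil\tfrac13\log\Delta(x,y)\rceil\big)\Big).$$
Then $R>\varrho(x)$ and $\bar y\in B(x,e^{3R})$, so $\bar y$ is $R$-good. By \eqref{peak}, \eqref{good} and \eqref{doub},
$$p(y)^2\leq2e^{3R}k(y)\|p\|_n^2\leq Ce^{3\varrho(x)}\Delta(x,y)^{b+1}k(x)\|p\|_n^2 .$$
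Division by $\Delta(x,y)^{2a}$ gives \eqref{point}.

{\it Step 3: nearly singular draws.} We return to i.i.d.\ points and use a sample compression argument, in the style of \cite{LiW}. By the Remez inequality, (A3) and $\nu\leq N^b\mu$, every non-zero $p\in\HH$ satisfies
$$\nu\big(|p|\leq t\|p\|_K\big)\leq N^Ct^{c/N},\qquad0<t<1 .$$
Let $n_0=\lceil(1+\delta/2)D\rceil\leq n-1$. The polytope $\{p\in\HH:|p(X_i)|\leq1,\ i\leq n_0\}$ is almost surely bounded. Let $H$ be the maximum of $\|p\|_K$ over it. This maximum is attained at a vertex, which is determined by $D$ of the points and by $D$ signs. If $H\geq1/t$, the other $n_0-D$ points lie in the set $\{|p|\leq t\|p\|_K\}$ of this vertex. Thus
$$\PP(H\geq1/t)\leq4^{n_0}\big(N^Ct^{c/N}\big)^{n_0-D}.$$
Since $n_0-D\geq\delta D/2$ and $D/N\to\infty$, we get $\PP(H\geq N^{CN}z)\leq z^{-5}$ for $z\geq1$. Hence $\E H^4\leq N^{CN}$.

Let $\lambda_-\leq\lambda_{\min}(G)$ be the smallest eigenvalue of the matrix obtained by omitting the last term in the sum \eqref{estimator} defining $G$. Split the first $n-1$ points into $\lfloor(n-1)/n_0\rfloor$ blocks of size $n_0$, with associated maxima $H_j$. Then $\lambda_-\geq n^{-1}N^{-b}\sum_jH_j^{-2}$. By convexity of $t\mapsto t^{-2}$,
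\begin{equation}\label{far}
\E\lambda_-^{-2}\leq N^{CN}.
\end{equation}

Finally, $\Phi(x)^TG^{-1}\Phi(x)=\sup_pp(x)^2/\|p\|_n^2$. We bound it by \eqref{point} if $\varrho(x)<N$, and by $k(x)/\lambda_-$ otherwise. By \eqref{PF}, \eqref{far} and the Cauchy--Schwarz inequality, its expectation is at most
$$Ck(x)\Big(1+\sum_{R\geq R_0}e^{3R-cR^d}+N^{CN}e^{-cN^d}\Big)\leq Ck(x).$$
Integration with respect to $\mu$ completes the proof of \eqref{var}.
\end{proof}

Theorem \ref{T1} controls the effect of the noise. The residual $f-\pi_Nf$ needs a further argument, because its fit could concentrate in the poorly sampled regions. We exclude this by resampling these regions.

\begin{theorem}\label{T2}
Under the hypotheses of Theorem \ref{T1}, for every $f\in L^2(\mu)$, the estimator \eqref{estimator} satisfies
$$\E\|f-\widehat f_N\|^2\leq\Big(1+C\frac\Lambda n\Big)\|f-\pi_Nf\|^2+C\sigma^2\|w\|_\infty\frac Dn,$$
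where $C$ depends only on $d,b,\delta$.
\end{theorem}

\begin{proof}
Let $g=f-\pi_Nf$, and let $\widehat g\in\HH$ minimize $\|g-p\|_n$. The error is the sum of $\|g\|^2$, of $\E\|\widehat g\|^2$, and of a noise term which is at most $\sigma^2\|w\|_\infty n^{-1}\E\tr G^{-1}$. By \eqref{var}, it remains to prove that
\begin{equation}\label{alias}
\E\|\widehat g\|^2\leq C\|g\|^2/\tau .
\end{equation}
As a device for the proof, let $\lambda=N^{-1/4}$ and $\|p\|_{n,\lambda}^2=\|p\|_n^2+\lambda\|p\|^2$. With this norm in place of $\|p\|_n$, \eqref{point} also holds when $\varrho(x)=N$, by \eqref{max}.

{\it Step 1: resampling.} In the Poisson model, let $p$ be the minimizer over $\HH$ of $\|g-p\|_n^2+\lambda\|p\|^2$, and let $\mathcal R=\E\|p\|^2\leq\|g\|^2/\lambda$. Fix $x\in K$ and an integer $R\in[R_0,N]$, and put $U=B(x,e^{4R})$. By (A2) and \eqref{max}, $c\leq k(x)\mu(U)\leq e^{CR}$.

Replace $\Pi\cap U$ by an independent copy, and call $\mu_n'$ and $p'$ the new empirical measure and minimizer. Then $p'$ has the law of $p$. The pair $(\mu_n',p')$ is independent of $\Pi\cap U$, which determines $\mathcal F_R(x)$. The event $\mathcal E'=\{\mu_n'(U)\leq2\mu(U)\}$ is independent of $\Pi$ and has probability at least $\frac12$.

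Subtracting the two normal equations shows that $v=p-p'$ satisfies
\begin{equation}\label{normal}
\|v\|_{n,\lambda}^2=\int_U(g-p')\,v\;d(\mu_n-\mu_n').
\end{equation}
On $\{\varrho(x)=R\}\cap\mathcal E'$, \eqref{point} gives $\sup_Uv^2\leq e^{CR}k(x)\|v\|^2_{n,\lambda}$, and hence $\int_Uv^2d(\mu_n+\mu_n')\leq e^{CR}\|v\|_{n,\lambda}^2$. Applying the Cauchy--Schwarz inequality in \eqref{normal}, we find on this event
$$v(x)^2\leq e^{CR}k(x)\int_U(g-p')^2\,d(\mu_n+\mu_n').$$
Since $\sup_U|p'|\leq e^{CR}(p')^*(x)$, it follows that
$$p(x)^2\leq e^{CR}k(x)\Big((p')^*(x)^2\big(\mu(U)+\mu_n(U)\big)+\int_Ug^2\,d(\mu_n+\mu_n')\Big).$$
Adding a point cannot create the event $\mathcal F_R(x)$. So, by the Mecke formula, for any fixed $\varphi\geq0$,
$$\E\Big[\mathbf 1_{\mathcal F_R(x)}\int_U\varphi\,d\mu_n\Big]\leq\PP(\mathcal F_R(x))\int_U\varphi\,d\mu .$$
We have $\{\varrho(x)=R\}\subset\mathcal F_R(x)$. Using \eqref{PF} and the independence properties above, we obtain
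$$\E\big[p(x)^2\mathbf 1_{\varrho(x)=R}\big]\leq e^{CR-c\tau R^d}\Big(\E\,p^*(x)^2+k(x)\int_Ug^2d\mu\Big).$$
Integrate in $x$, using \eqref{max} and \eqref{doub}, and sum over $R$. Since $d\geq2$, there is a constant integer $R_1\geq R_0$ such that
\begin{equation}\label{badpart}
\E\int_{\{\varrho\geq R_1\}}p^2d\mu\leq\frac1{4\tau}\big(\mathcal R+\|g\|^2\big).
\end{equation}

{\it Step 2: the Poisson bound.} Let $Z=\int g\,\Phi\,d\mu_n$. Since $g\perp\HH$, this vector is centered, and $\E|Z|^2=n^{-1}\int g^2wk\,d\mu\leq\|g\|^2/\tau$. The normal equation gives $\|p\|_n^2\leq|Z|\,\|p\|$. If $\varrho(x)<R_1$, then $\bar x$ is $R_1$-good. Hence \eqref{int} and \eqref{badpart} yield
$$\mathcal R\leq e^{4R_1}\|g\|\sqrt{\mathcal R/\tau}+\tfrac12\mathcal R+\|g\|^2/(4\tau).$$
As $\mathcal R$ is finite, we conclude that $\mathcal R\leq C\|g\|^2/\tau$.

{\it Step 3: a fixed sample size.} Let $p_j$ be the penalized minimizer for the points $X_1,\ldots,X_j$, still with the factor $1/n$. A Poisson variable of mean $n$ lies in $[n-\sqrt n,n]$ with probability at least $c$. So some deterministic $j$ in this interval satisfies $\E\|p_j\|^2\leq C\|g\|^2/\tau$. As in \eqref{normal},
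$$\lambda\|p_n-p_j\|\leq|Z'|,\qquad Z'=\frac1n\sum_{i=j+1}^nw(X_i)\,(g-p_j)(X_i)\,\Phi(X_i).$$
Computing the mean and variance of $Z'$ given the first $j$ points, we get
$$\E|Z'|^2\leq\frac1n\E\|p_j\|^2+\frac1{\tau\sqrt n}\E\|g-p_j\|^2 .$$
Since $\lambda^{-2}\leq\sqrt n$, it follows that $\E\|p_n\|^2\leq C\|g\|^2/\tau$.

{\it Step 4: removing the penalty.} In the basis $\Phi$, we have $\widehat g=(I+\lambda G^{-1})p_n$. So $\|\widehat g\|\leq2\|p_n\|$ when $\lambda_{\min}(G)\geq\lambda$. Otherwise we use $\|\widehat g\|^2\leq\|g\|_n^2/\lambda_{\min}(G)$. In the $i$-th term of $\|g\|_n^2$, we bound $\lambda_{\min}(G)$ from below by omitting $X_i$. This second case therefore contributes at most $\|g\|^2\,\E[\lambda_-^{-1}\mathbf 1_{\lambda_-<\lambda}]$. By \eqref{eig} for $n-1$ points and by \eqref{far},
$$\E\big[\lambda_-^{-1}\mathbf 1_{\lambda_-<\lambda}\big]\leq CD\sum_{R\geq\lfloor(\log N)/20\rfloor}e^{5R-c\tau R^d}+N^{CN}e^{-c\tau N^d}\leq\frac C\tau,$$
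again because $d\geq2$. This proves \eqref{alias}.
\end{proof}

\begin{remark}\label{rough}
Condition (A1) enters this section only through Proposition \ref{local}. Suppose that $\mu$ merely has a measurable density in $[1/t,t]$ with respect to a $b$-regular measure $\mu_0$, whose function \eqref{Lambda} is $k_0$. Then $\mu$ satisfies (A2) and (A3) with a larger $b$, and $t^2k\mu\geq k_0\mu_0$. So Proposition \ref{local} holds for the intensity $(1+\delta)t^2k\mu$. Both theorems then remain true for $n\geq(1+\delta)t^2\Lambda$, with constants that also depend on $t$.
\end{remark}

\section{Examples and consequences}

We first check that the standard measures are regular.\\

\noindent{\bf Example 1:} Let $K$ be any convex body and $m=\varphi^\alpha$, with $\varphi\geq0$ concave and $\alpha\geq0$. The case $\alpha=0$ is the uniform measure. In the interior of $K$, $\varphi$ is an infimum of non-negative affine functions, which gives (A1). Concavity implies $m\leq2^{d+\alpha}/|K|$, which gives (A3). For (A2), we follow the homothety argument of \cite{DP}. The map $y\mapsto\frac34x+\frac14y$ sends $B(x,2R)$ into $B(x,R)$, and $\varphi(\frac34x+\frac14y)\geq\frac14\varphi(y)$. The doubling constant is thus at most $4^{d+\alpha}$. Hence $b$ depends only on $d$ and $\alpha$.\\

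\noindent{\bf Example 2:} Let $K=[0,1]^d$ and let $m$ be proportional to $\prod_jx_j^\alpha(1-x_j)^\alpha$, with $\alpha\geq-\frac12$, as in \cite{BDK}. Condition (A1) is immediate, and (A3) follows from H\"older's inequality. In the variables $x_j=\sin^2(\theta_j/2)$, the metric $\rho$ is equivalent to $\max_j|\theta_j-\theta'_j|$. The density becomes proportional to $\prod_j\sin^{2\alpha+1}\theta_j$, which is doubling.\\

In both examples $\mu(B(x,1))\leq CN^{-d}$. In the first one, this follows from $B(x,1)\subset x+\frac2N(K-K)$. Also, $\mu(B(x,1))\geq(2N)^{-b}$ by (A2). By \eqref{max}, the Christoffel weight therefore satisfies $N^{-b}\leq D/k\leq C$ for large $N$. Theorem \ref{T2} takes the following form.

\begin{corollary}
Let $d\geq2$ and let $\mu$ be as in Example 1 or 2. Draw $n\geq(1+\delta)D$ independent points from $k\mu/D$. Then for $N\geq N_0$ and all $f\in L^2(\mu)$,
$$\E\|f-\widehat f_N\|^2\leq\|f-\pi_Nf\|^2+C\frac Dn\big(\|f-\pi_Nf\|^2+\sigma^2\big),$$
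where $C$ and $N_0$ depend only on $d,\alpha,\delta$.
\end{corollary}

We turn to the unweighted estimator of \cite{BDK}. The next result needs no truncation, no bound on $f$ and no exact knowledge of the design.

\begin{corollary}
Let $d\geq2$ and $w=1$. Assume that the design $\mu$ has a density bounded above and below with respect to the Beta law of Example 2. Assume also that $\|f-\pi_Nf\|=O(N^{-s})$, with $s>0$ and $s\geq d(\alpha+\frac12)$. Then for $N=\lfloor cn^{1/(2s+d)}\rfloor$ with $c$ small enough,
$$\E\|f-\widehat f_N\|^2=O\big(n^{-2s/(2s+d)}\big).$$
\end{corollary}

\begin{proof}
By \eqref{max}, $\Lambda\leq CN^{(2\alpha+2)d}\leq CN^{2s+d}$. Apply Theorem \ref{T2} and Remark \ref{rough}.
\end{proof}

Proposition \ref{local} also gives the announced sharpening of the theorem of Dai and Prymak.

\begin{theorem}
Let $d\geq2$ and $0<\delta\leq1$. For every convex body $K\subset\mathbb R^d$ and every $N\geq1$, there is a set $Z_N\subset K$ with at most $(1+\delta)D$ points such that
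$$\|p\|_K\leq C\max_{Z_N}|p|,\qquad p\in\HH,$$
where $C$ depends only on $d$ and $\delta$.
\end{theorem}

\begin{proof}
For $N<N_0$, Fekete points give the constant $D\leq C$. Otherwise, let $\mu$ be uniform and let $\Pi$ be a Poisson process of intensity $(1+\delta/2)k\mu$. Add to $\Pi$ the points $x$ of the net $\mathcal N$ at which \eqref{loc} fails. The expected size of the resulting set is at most $(1+\delta/2)D+CDe^{-cR^d}$. For a large constant $R$, this is at most $(1+\delta)D$, and also $e^{-cR}<\frac12$. Let $Z_N$ be a realization of at most this size.

Let $\|p\|_K=1$. If $r_0$ is small, then \eqref{Lip} gives $x\in\mathcal N$ with $|p(x)|\geq\frac12$. Either $x\in Z_N$, or \eqref{loc} holds at $x$. In the second case, $|p|>e^{-R}$ at some point of $\Pi$.
\end{proof}

The last two examples show what cannot be improved.\\

\noindent{\bf Example 3:} {\it The Gram matrix is ill conditioned.} Consider Christoffel sampling with $n/D$ bounded and $N\to\infty$, and fix $R\geq1$. By \eqref{doub}, there are at least $c_RD$ disjoint balls $B(x,R)$, each of which contains no sample with probability at least $c_R>0$. These events are pairwise negatively correlated. So the number $M$ of empty balls exceeds $\frac12\E M$ with probability tending to $1$.

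Given that $B(x,R)$ is empty, \eqref{doub} and $\|\psi_x\|^2\geq1/k(x)$ show that $\|\psi_x\|_n^2/\|\psi_x\|^2$ has expectation at most $C/R$. Hence $\E[M\lambda_{\min}(G)]\leq C\,\E M/R$. As $R$ is arbitrary, $\lambda_{\min}(G)\to0$ in probability. Since $\tr G=D$, the condition number tends to infinity.\\

\noindent{\bf Example 4:} {\it Theorem \ref{T2} is false for $d=1$.} Let $\mu$ be the arcsine law on $[0,1]$, with $w=1$ or $w=D/k$, and let $\sigma>0$. Here $\Lambda\leq2N+1$. Write $\widehat f_N=\sum_iY_iL_i$ with $L_i\in\HH$. The estimator reproduces $p(x)=x^N$, so the Cauchy--Schwarz inequality gives
$$\sum_i\|L_i\|^2\geq\frac{\|p\|^2}{n\max_iX_i^{2N}} .$$
Since $\PP(\max_iX_i\leq t)\geq c_{n,N}\,t^{n/2}$, the risk is infinite whenever $D\leq n\leq4N$.

\section{Concluding remarks}

In two or more variables, plain least squares on independent Christoffel points is quasi-optimal as soon as the number of points exceeds the dimension by a fixed proportion. This holds uniformly over all convex bodies. The logarithmic oversampling of the classical theory is needed to bound the condition number, but it is not needed to bound the risk. The small eigenvalues of $G$ are tied to rare and small regions, which contribute little to the mean squared error.

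The constants given by our proof grow very quickly as $\delta\to0$ or $d\to\infty$, and we make no claim about their practical size. Their true dependence on $\delta$ and $d$ is left open, as is the extension to non-convex domains.

\end{document}
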